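# Smoothed Complexity of the Exponential Multiplier Method for Programs with Convex Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the exponential multiplier method with a fixed penalty parameter $k$ and exact unconstrained maximizations. The program has $m$ convex constraints whose right sides are randomly relaxed on a scale $\sigma$, and its objective carries a small random linear term. For concave programs with bounded solution sets we prove that, with probability $1-p$, the unaveraged iterates converge linearly. After a polynomial initial phase each digit costs $O(1+m\log Q/(pk\sigma))$ iterations, where $Q$ bounds the data. No smoothness or nondegeneracy is assumed, and the second term is sharp. A small floor under the multipliers makes the whole iteration count polylogarithmic in $Q$, which is false without the floor. For smooth programs with bounded feasible region and an objective that is nonconcave in $d$ directions, we prove that $k\ge Q^{O(d+1)}$ suffices, with probability $1-p$, for convergence from every initial local maximizer in a ball around the feasible region, provided the method follows the nearest stationary point.

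## I. Introduction.

A multiplier method replaces a constrained program by a sequence of unconstrained ones without driving the penalty parameter $k$ to infinity. The exponential method appears in Hartman [11] and in Kort and Bertsekas [14]. Hartman solved all of his test problems in a few iterations with $k=5$ or $10$. He gave a convergence argument, without a rate, for concave programs, and he left the nonconcave case open. His experiments raise two questions: how many iterations does a moderate $k$ require, and how large must $k$ be when concavity fails?

The existing theory answers these only in part. For concave programs Tseng and Bertsekas [20] proved convergence of the multipliers and asymptotic optimality of averaged primal iterates, with a linear rate for linear programs. The general complexity bounds are sublinear [6, 15, 21]. The classical linear rates for nonlinear programs [4, 16] assume a regular solution, and their constants depend on its conditioning. Regularity is generic [8, 19], but genericity does not bound those constants.

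Smoothed analysis [18] asks for bounds which hold after an arbitrary instance is randomly perturbed. Such bounds are known for condition numbers of linear programs [9] and for gradient methods in matrix games [2], in both cases with the whole matrix perturbed. They are also known for low rank quasi-concave minimization over integral polytopes [13], and for unconstrained gradient and Newton methods [7].

Here we perturb only the right sides and the linear term of the objective, and we study the solution of the perturbed program. Let $Q$ bound the dimension, the Lipschitz constants, the size of the solutions and the other data listed in section II. For a concave program, smooth or not, we show that with probability $1-p$ the method with a multiplier floor comes within $\varepsilon$ of the primal and dual solutions in

$$O\left(\Big(1+\frac{m\log Q}{pk\sigma}\Big)\,\log Q\,\log\frac Q\varepsilon\right)$$

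iterations (Theorem 5). Thus the number of variables, the scale of the objective and the size of its perturbation enter only through logarithms. The bound is optimal up to a factor $\log Q$ when $pk\sigma\le m\log Q$ and $\varepsilon\to0$. Without the floor the method attains the optimal rate, but only after an initial phase whose length can be a power of $Q$.

For smooth programs with convex constraints we then bound the required $k$ in terms of the number $d$ of nonconcave directions of the objective (Theorem 9). The bound is polynomial for fixed $d$, and linear independence of the constraint gradients is not assumed.

The main tool is a volume estimate modelled on the Alexandrov–Bakelman–Pucci argument [5], with entropy functions in place of paraboloids. It measures the growth of the dual function in the geometry of the exponential update, and this produces the logarithms. We also use the one-coordinate-at-a-time reasoning of Beier and Vöcking [3], and the expansion of volume by monotone maps [1].

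## II. The Method.

Consider the program

$$\text{(NLP)}\qquad\text{maximize } F(x)=f(x)+c\cdot x\quad\text{subject to } G_i(x)=g_i(x)-u_i\le0,\quad i=1,\dots,m,\tag{1}$$

with $x\in E^n$, optimal value $F^*$, and Lagrangian $L(x,\lambda)=F(x)-\lambda\cdot G(x)$.

### a) The iteration.

Let

$$P(x,k,\lambda)=F(x)-\frac1k\sum_{i=1}^m\lambda_i\,[\exp(kG_i(x))-1].$$

Choose $k>0$, $\lambda^1>0$ and a floor $\eta\ge0$. For $s=1,2,\dots$ do the following.

1. Let $x^s$ maximize $P(\cdot,k,\lambda^s)$.
2. Put $\mu_i^s=\lambda_i^s\exp(kG_i(x^s))$.
3. Put $\lambda_i^{s+1}=\max(\mu_i^s,\eta)$.

We call the case $\eta=0$ the *basic method*. A positive floor is a variant of Hartman's suggestion to reset multipliers lost to underflow. Similar devices are used in online learning [12].

### b) The perturbation.

The vectors $u$ and $c$ are independent and uniformly distributed on $[\sigma,2\sigma]^m$ and $[-\tau,\tau]^n$. Fix a failure probability $p\in(0,1)$. We always assume:

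**A1.** Each $g_i$ is convex on $E^n$, and $g(x^\circ)\le0$ for some $x^\circ$ with $|x^\circ|\le R$.

**A2.** The number $Q\ge10$ is at least each of $n$, $m$, $R+1$, $1/p$, $\sigma^{\pm1}$, $\tau^{\pm1}$ and $(\lambda_i^1)^{\pm1}$. The functions $f$ and $g_i$ are $Q$-Lipschitz on $B=\{|x|\le R+1\}$.

In sections III and IV we also assume:

**A3.** The function $f$ is concave on $E^n$. For each $(c,u)$ in the above range, the solution set of (1) is nonempty and lies in $\{|x|\le R\}$.

Under A3 the maximum in step 1 exists, since a direction of recession of $-P$ would be a common direction of recession of $-F$ and all the $g_i$.

The letter $C$ denotes a positive absolute constant which may change from one occurrence to the next. In hypotheses such as $v\le Q^{-C}$ it is taken sufficiently large.

## III. Growth of the Dual Function.

**Lemma 1.** Let $Y\subset E^\nu$ be compact, and let $\varphi:Y\to(-\infty,\infty]$ be lower semicontinuous and somewhere finite. Let $h$ be $C^2$ with positive definite Hessian on a convex neighborhood of $Y$, and suppose $|\partial_ih|\le b$ on $Y$ for all $i$. Let $w$ be uniform on a cube of side $a$. With probability at least $1-2\nu b/a$ there is $y^*\in Y$ such that, for all $y\in Y$,

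$$\varphi(y)+w\cdot y\ \ge\ \varphi(y^*)+w\cdot y^*+\big[h(y)-h(y^*)-\nabla h(y^*)\cdot(y-y^*)\big].\tag{2}$$

**Proof.** Assume $2b<a$. For $z\in E^\nu$ let $y(z)$ minimize $\varphi(y)-h(y)+z\cdot y$ over $Y$, and put $T(z)=z-\nabla h(y(z))$. Minimality is exactly (2) with $w=T(z)$ and $y^*=y(z)$. By (2), $w$ determines $y^*$ and therefore $z$. So $T$ is injective.

The minimum value is a finite concave function of $z$ with supergradient $y(z)$. By Alexandrov's theorem [17, Theorem 13.51 and Corollary 13.42], $y(\cdot)$ is differentiable almost everywhere, with a symmetric negative semidefinite derivative $-S$. At these points

$$\det T'=\det(I+\nabla^2h\,S)\ge1 .$$

The area formula applies on the set of points of differentiability [10, 3.1.8 and 3.2.5], so $T$ does not decrease the volume of measurable subsets of that set. Now $T$ maps the concentric cube of side $a-2b$ into the given cube. The probability is therefore at least $(1-2b/a)^\nu\ge1-2\nu b/a$. $\square$

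Let $D(\lambda)=\sup_xL(x,\lambda)$ for $\lambda\ge0$. Since $G_i(x^\circ)\le-\sigma$, optimal multipliers exist and $\min D=F^*$. Each optimal $\lambda^*$ satisfies $F^*\ge F(x^\circ)+\sigma\|\lambda^*\|_1$. Hence

$$\|\lambda^*\|_1\le Q^5.\tag{3}$$

Put $\Lambda=Q^8$, and define

$$\beta=\frac{p\tau}{6nQ},\qquad\theta=\frac{p\sigma}{6m},\qquad\gamma=\min\Big(1,\frac{\beta\theta^2}{\sigma Q^2}\Big),\qquad\alpha=\frac{\theta}{8\log(1+\Lambda/\gamma)}.$$

All four are at least $Q^{-C}$. More precisely,

$$\alpha\ge\frac{p\sigma}{Cm\log Q}.\tag{4}$$

**Lemma 2.** With probability at least $1-p$, NLP (1) has a unique solution $x^*$ and a unique multiplier vector $\lambda^*$, and the following hold.

i) $F(x)\le F^*-\beta|x-x^*|^2$ for every feasible $x\in B$.

ii) For each $i$, either $\lambda_i^*\ge\gamma$ or $G_i(x^*)\le-\theta$.

iii) $D(\lambda)-F^*\ge\alpha H(\lambda)$ for every $\lambda\in(0,\Lambda]^m$, where

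$$H(\lambda)=\sum_{i=1}^m\frac{(\lambda_i-\lambda_i^*)^2}{\lambda_i+\lambda_i^*}.$$

**Proof.** Fix $u$. Apply Lemma 1 to the feasible part of $B$, with $\varphi=-f$, $w=-c$ and $h=\beta|x|^2$. It shows that i) fails with probability at most $2n\beta Q/\tau=p/3$.

Next fix $c$ and all $u_j$ with $j\ne i$. Call a value of $u_i$ bad if i) holds, $G_i(x^*)>-\theta$, and some optimal multiplier vector has $\lambda_i<\gamma$. Let $t<t'$ be bad values, with solutions $x$ and $x'$. The multiplier vector at $t$ gives

$$F(x')\le F(x)+\gamma(t'-t)\le F(x)+\gamma\sigma.$$

Since $x$ is feasible at $t'$, property i) gives $|x-x'|\le\theta/Q$. Therefore

$$t'<g_i(x')+\theta\le g_i(x)+2\theta\le t+2\theta.$$

So the probability that some $u_i$ is bad is at most $2m\theta/\sigma=p/3$.

Finally fix $c$. The function $\varphi(\lambda)=D(\lambda)-u\cdot\lambda$ does not depend on $u$. Apply Lemma 1 with $Y=[0,\Lambda]^m$, $w=u$ and

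$$h(\lambda)=8\alpha\sum_i\big[(\lambda_i+\gamma)\log(1+\lambda_i/\gamma)-\lambda_i\big].$$

Here $0\le\partial_ih=8\alpha\log(1+\lambda_i/\gamma)\le\theta$, so (2) fails with probability at most $p/3$. By (3), the point $y^*$ in (2) is the unique multiplier vector.

Outside the three exceptional events, i) and ii) hold. Let $I=\{i:\lambda_i^*\ge\gamma\}$, so that $\lambda_i^*=0$ off $I$. For $i\in I$, the second derivative $8\alpha/(t+\gamma)$ is at least $4\alpha/(\lambda_i+\lambda_i^*)$ for $t$ between $\lambda_i$ and $\lambda_i^*$. Thus (2) gives

$$D(\lambda)-F^*\ge2\alpha\sum_{i\in I}\frac{(\lambda_i-\lambda_i^*)^2}{\lambda_i+\lambda_i^*}.$$

We also have $D(\lambda)-F^*\ge L(x^*,\lambda)-F^*\ge\theta\sum_{i\notin I}\lambda_i$, and $\theta\ge2\alpha$. The average of the two inequalities is iii). $\square$

## IV. Convergence for Concave Programs.

In this section we work on the event of Lemma 2. For $a\ge0$ and $b>0$ let $K(a,b)=a\log(a/b)-a+b$, and put

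$$V(\lambda)=\sum_iK(\lambda_i^*,\lambda_i),\qquad V_s=V(\lambda^s).$$

We use the elementary bounds

$$\frac{(a-b)^2}{2\max(a,b)}\le K(a,b)\le\frac{(a-b)^2}{b}.$$

By (3), $V_1\le Q^7/2$. The lower bound on $K$ shows that

$$V(\lambda)\le Q^7\quad\text{implies}\quad\lambda\in(0,\Lambda]^m\ \text{ and }\ |\lambda-\lambda^*|^2\le2\Lambda V(\lambda).\tag{5}$$

If $b\ge a/2$, then $K(a,b)\le3(a-b)^2/(a+b)$. If $b<a/2$, then $(a-b)^2/(a+b)\ge a/6$ and $a/8\le K(a,b)\le a\log(a/b)$. Each positive $\lambda_i^*$ is at least $\gamma$, so

$$V(\lambda)\le3H(\lambda)\qquad\text{if }\min(V(\lambda),H(\lambda))\le\gamma/10,\tag{6}$$

$$V(\lambda)\le6\log(\Lambda/\eta)\,H(\lambda)\qquad\text{if }\min_i\lambda_i\ge\eta\ \text{ and }\ 0<\eta\le1.\tag{7}$$

The next inequality is standard [6, 20].

**Lemma 3.** $V(\mu^s)+k\,(D(\mu^s)-F^*)\le V_s$.

**Proof.** The functions $P(\cdot,k,\lambda^s)$ and $L(\cdot,\mu^s)$ have the same directional derivatives at $x^s$. By concavity, $D(\mu^s)=L(x^s,\mu^s)$. Since $F^*\ge L(x^s,\lambda^*)$,

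$$k(D(\mu^s)-F^*)\le\sum_i(\lambda_i^*-\mu_i^s)\log\frac{\mu_i^s}{\lambda_i^s}=V_s-V(\mu^s)-\sum_iK(\mu_i^s,\lambda_i^s).\qquad\square$$

**Lemma 4.** If $V_s\le v\le Q^{-C}$, then $|x^s-x^*|+|\lambda^s-\lambda^*|\le Q^Cv^{1/4}$.

**Proof.** By Lemma 3 and (5), both $\lambda^s$ and $\mu^s$ lie within $\sqrt{2\Lambda v}$ of $\lambda^*$. For $i\in I$ their components are at least $\gamma/2$. Hence, with $e=Q^C\sqrt v$,

$$|G_i(x^s)|=k^{-1}|\log(\mu_i^s/\lambda_i^s)|\le e\qquad(i\in I).$$

Since $P(x^s,k,\lambda^s)\ge P(x^*,k,\lambda^s)\ge F^*$, we also have

$$F(x^s)\ge F^*+k^{-1}(\|\mu^s\|_1-\|\lambda^s\|_1)\ge F^*-e.$$

Let $z$ be the point of the segment $[x^*,x^s]$ whose distance from $x^*$ is $\min(|x^s-x^*|,1,\theta/Q)$. Then $z\in B$ and $F(z)\ge F^*-e$. Moreover $G_i(z)\le e$ for all $i$, by convexity on $I$ and by Lemma 2 ii) off $I$.

The point $z'=z+(e/\sigma)(x^\circ-z)$ is feasible, and $F(z')\ge F^*-Q^Ce$. Applying Lemma 2 i) to $z'$ gives $|z-x^*|\le Q^C\sqrt e$. This is less than $\min(1,\theta/Q)$, so $z=x^s$. $\square$

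**Theorem 5.** Assume A1–A3 and $1/Q\le k\le Q$, and put

$$N=1+\frac{m\log Q}{pk\sigma}.$$

With probability at least $1-p$, the following holds for every $\varepsilon\in(0,1]$ and every choice of maximizers in step 1. We have $|x^s-x^*|+|\lambda^s-\lambda^*|\le\varepsilon$

a) for all $s\ge Q^C+CN\log(1/\varepsilon)$, if $\eta=0$;

b) for all $s\ge CN\log Q\,\log(1/\eta)$, if $0<\eta\le(\varepsilon/Q)^C$.

**Proof.** Raising a coordinate of $\lambda$ by at most $\eta$ raises each of $V$ and $H$ by at most $\eta$, because their partial derivatives are at most 1. So Lemma 2 iii), Lemma 3 and (5) give

$$V_{s+1}+k\alpha H(\lambda^{s+1})\le V_s+e_0,\qquad e_0=(1+k\alpha)m\eta,\tag{8}$$

whenever $V_s\le Q^7$.

a) Here $e_0=0$, so $V_s$ is nonincreasing. Summing (8), we find $s_0\le Q^C$ with $H(\lambda^{s_0})\le\gamma/30$. By (6), $V_s\le\gamma/10$ for all $s\ge s_0$. Then (6) and (8) give

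$$(1+k\alpha/3)\,V_{s+1}\le V_s\qquad(s\ge s_0).$$

The result follows from (4) and Lemma 4.

b) Put $A=6\log(\Lambda/\eta)\le C\log(1/\eta)$. The hypothesis on $\eta$ ensures that $Ae_0/(k\alpha)\le\gamma/20$. By (7), (8) and induction,

$$V_s\le(1+k\alpha/A)^{1-s}V_1+\frac{Ae_0}{k\alpha}\le Q^7.$$

Hence $V_s\le\gamma/10$ for all $s\ge s_0$, where $s_0\le C(1+A/(k\alpha))\log Q$. From then on (6) may replace (7), which gives

$$V_s\le(1+k\alpha/3)^{s_0-s}+\frac{3e_0}{k\alpha}.$$

After $CN\log(1/\eta)$ further iterations we have $V_s\le Q^C\eta$. Lemma 4 and (4) complete the proof. $\square$

## V. Convergence for Nonconcave Programs.

We now replace A3 by the following assumption.

**A4.** The set $\{x:g_i(x)\le3\sigma\text{ for all }i\}$ lies in $\{|x|\le R\}$. The functions $f$ and $g_i$ are $C^3$, and their first three derivatives have norm at most $Q$ on $B$. There is an orthogonal projection $\Pi$ of rank $d$ such that $f(x)-\frac Q2|\Pi x|^2$ is concave on $B$.

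The last condition always holds with $d=n$. For a quadratic objective it holds with $d$ equal to the number of positive eigenvalues.

### a) Regular Kuhn–Tucker pairs.

Write $w=(c,u)$. A *pair for* $(f,w)$ is a solution $(x,\lambda)$ of the Kuhn–Tucker conditions for (1). All the programs considered below have $\sigma/2\le u_i\le3\sigma$, and their objectives have first three derivatives bounded by $Q^C$ on $B$.

Every pair has $|x|\le R$. By convexity of the constraints, $\frac\sigma2\|\lambda\|_1\le\nabla F(x)\cdot(x-x^\circ)$, so $\|\lambda\|_1\le Q^C$. For pairs belonging to $(f,w)$ and $(f,w')$, convexity gives $\sum_i\lambda_i\nabla g_i(x)\cdot(x-x')\ge\lambda\cdot(u-u')$. Adding the symmetric inequality yields

$$(c-c')\cdot(x-x')-(u-u')\cdot(\lambda-\lambda')\ \ge\ -(\nabla f(x)-\nabla f(x'))\cdot(x-x').\tag{9}$$

For a given pair let $I=\{i:\lambda_i>0\}$ and $z=(x,\lambda_I)$, and define

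$$\Phi_I(z)=\Big(-\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x),\ \ g_I(x)\Big).$$

The pair satisfies $\Phi_I(z)=(c,u_I)$. We call it *$\rho$-regular* if $\lambda_i-G_i(x)\ge\rho$ for all $i$ and $\|\Phi_I'(z)^{-1}\|\le1/\rho$. A regular pair is isolated. The pairs of a concave program form a convex set, so a regular pair of a concave program is its only pair.

**Lemma 6.** Let $z$ be a $\rho$-regular pair for $(f,w)$, with $\rho\le1/Q$. If $|w'-w|\le\rho^C$, then $(f,w')$ has a $(\rho/2)$-regular pair, with the same $I$, within $2|w'-w|/\rho$ of $z$.

**Proof.** The derivative $\Phi_I'$ is $Q^C$-Lipschitz on the unit ball about $z$. Hence $\zeta\mapsto\zeta-\Phi_I'(z)^{-1}(\Phi_I(\zeta)-(c',u_I'))$ maps the ball of radius $2|w'-w|/\rho$ about $z$ into itself, and it is a contraction with factor $1/2$. At its fixed point, the multipliers, the constraint values and $\Phi_I'$ have changed by less than $\rho/2$. $\square$

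**Lemma 7.** Suppose $d=0$ and $\delta\le1/Q$. With probability at least $1-\delta$, NLP (1) has a $\delta^C$-regular pair.

**Proof.** Values of $f$ outside $B$ play no role, so we may extend $f$ concavely and use Lemma 2. With $p=\delta/2$ and $Q$ increased to $2/\delta$, it gives $\lambda_i^*-G_i(x^*)\ge\delta^C$ for all $i$, except with probability $\delta/2$. Letting $p\to0$ shows that almost surely the pair is unique and strictly complementary.

By Sard's theorem, applied to each $\Phi_I$, the matrix $\Phi_I'$ is almost surely invertible at this pair. So $\Psi(w)=(x^*,-\lambda^*)$ is $C^1$ on an open subset of full measure in the box of data, and there $\|\Psi'\|=\|(\Phi_I')^{-1}\|$.

By (9), $\Psi$ is monotone. Thus $w\mapsto w+t\Psi(w)$ is injective for $t>0$, and

$$|v+t\Psi'v|^2\ge|v|^2+t^2|\Psi'v|^2\quad\text{for all }v.$$

Its Jacobian is therefore at least 1 everywhere, and at least 2 where $\|\Psi'\|\ge2/t$. For $t\le Q^{-C}$, its image lies in a box whose volume is at most $1+tQ^C$ times that of the original box. Hence $\Pr(\|\Psi'\|\ge2/t)\le tQ^C$. Choose $t$ to make this equal to $\delta/2$. $\square$

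A nonconcave program can have many pairs, and we need all of them to be regular.

**Lemma 8.** There is $\rho\in[Q^{-C(d+1)},1/Q]$ such that, with probability at least $1-p$, every pair for every $(f,\hat w)$ with $|\hat w-w|\le\rho$ is $\rho$-regular.

**Proof.** We may assume $d\ge1$. Put $\tilde f=f-Q|\Pi x|^2$. For $y$ in the range of $\Pi$, put $w_y=(c+2Qy,u)$. Then $(x,\lambda)$ is a pair for $(f,w)$ if and only if it is a pair for the concave program $(\tilde f,w_{\Pi x})$.

For $\tilde f$, the right side of (9) is at least $Q|\Pi(x-x')|^2$. In particular $\Pi x$ is a function $\xi$ of the data. Let $\delta=Q^{-C_1d}$ and $r=\delta^{C_2}$, where first $C_1$ and then $C_2$ are chosen large.

Suppose $(x,\lambda)$ is a pair for $(\tilde f,w'_{y'})$, where $|w'-w|\le r^2$ and $|\Pi x-y'|\le r$. If $|y-y'|\le r$, then (9) shows that $\Delta=|\xi(w_y)-\Pi x|$ satisfies

$$Q\Delta^2\le2Qr\Delta+Q^Cr^2.$$

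So, for an absolute constant $C_0$, the set

$$Y=\{y:\ |y|\le R+1,\ |\xi(w_y)-y|\le Q^{C_0}r\}$$

has the following property.

$(\ast)$ $Y$ contains the ball of radius $r$ about every such $y'$.

Let $Y'$ be the set of $y\in Y$ for which $(\tilde f,w_y)$ has no $\rho_0$-regular pair, where $\rho_0=\delta^C$ comes from Lemma 7. Let $\omega$ be the volume of a $d$-dimensional ball of radius $r$. We claim that

$$\mathbb E\operatorname{vol}Y\le Q^{Cd}\omega,\qquad\mathbb E\operatorname{vol}Y'\le Q^{Cd}\delta\,\omega.\tag{10}$$

To see this, cover $\{|y|\le R+1\}$ by $Q^{Cd}$ cells of diameter at most $\tau/(2nQ)$, and choose $y_j$ in the $j$th cell. Let $\pi_j$ be the density that $w_{y_j}$ would have if $\tau$ were replaced by $\tau(1+1/n)$. For $y$ in this cell, the density of $w_y$ is at most $3\pi_j$. By Fubini's theorem, the cell contributes to $\mathbb E\operatorname{vol}Y'$ at most

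$$3\int_{\mathcal B}\pi_j(\tilde w)\,\operatorname{vol}\{y:|\xi(\tilde w)-y|\le Q^{C_0}r\}\,d\tilde w\ \le\ 3\delta\,Q^{C_0d}\omega.$$

Here $\mathcal B$ is the set of data with no $\rho_0$-regular pair, and we have applied Lemma 7 to $\tilde f+2Qy_j\cdot x$, with $Q^C$ in place of $Q$. Integrating over all data instead gives the bound for $Y$. This proves (10).

The constants in (10) do not depend on $C_1$ or $C_2$. By Markov's inequality, with probability at least $1-p$,

$$\operatorname{vol}Y'<\omega\quad\text{and}\quad\operatorname{vol}Y<\omega/\delta.\tag{11}$$

Assume (11), and let $\hat z$ be a pair for $(f,\hat w)$ with $|\hat w-w|\le r^2$. By $(\ast)$, the ball of radius $r$ about $\hat y=\Pi\hat x$ lies in $Y$, so it contains a point $y\notin Y'$. Apply Lemma 6 to pass from $w_y$ to $\hat w_{\hat y}$. By uniqueness, $\hat z$ is a $(\rho_0/2)$-regular pair for $(\tilde f,\hat w_{\hat y})$. This gives the required margins for the multipliers and constraints.

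It remains to bound the inverse of $\Phi_I'(\hat z)$ for the original objective. Suppose $|\Phi_I'(\hat z)v|\le r$ for a unit vector $v=(v_x,v_\lambda)$. The corresponding matrix for $\tilde f$ differs from this one only by $2Q\Pi$ in the first block. Therefore $|\Pi v_x|\ge\rho_0/(8Q)$.

Let $T=16Qr/(\rho_0\delta)$. For $0\le t\le T$ put $z_t=\hat z+tv$ and $y_t=\Pi x_t$. Obtain $w^t$ from $\hat w$ by replacing $(\hat c,\hat u_I)$ with $\Phi_I(z_t)$. Then $z_t$ is a pair for $(f,w^t)$, and

$$|w^t-w|\le r^2+Tr+Q^CT^2\le\delta^{-C}r^2.$$

For large $C_2$, $z_t$ is a $(\rho_0/4)$-regular pair for $(\tilde f,w^t_{y_t})$. Lemma 6 then gives a pair for $(\tilde f,w_{y_t})$ within $r$ of $z_t$. By $(\ast)$, $Y$ contains the ball of radius $r$ about every $y_t$.

These centers fill a segment of length at least $2r/\delta$. So $Y$ contains more than $1/\delta$ disjoint open balls of radius $r$, contrary to (11). The lemma follows with $\rho=r^2$. $\square$

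### b) The iteration.

In the nonconcave case step 1 is a local maximization, and a rule is needed to select among local maxima. Let $x^1$ be any local maximizer of $P(\cdot,k,\lambda^1)$ that lies in $B$. For $s\ge2$, let $x^s$ be the stationary point of $P(\cdot,k,\lambda^s)$ nearest to $x^{s-1}$.

Such an $x^1$ exists when $k\ge Q^C$. Indeed, some $G_i$ exceeds $\sigma$ at each boundary point of $B$, so $P$ is smaller there than at $x^\circ$.

**Theorem 9.** Assume A1, A2 and A4, and let $M=Q^{C(d+1)}$. With probability at least $1-p$, the following holds for every $k\ge2M$ and every choice of $x^1$. The basic method converges to a strict local solution $x^*$ of NLP (1) and its multiplier vector $\lambda^*$, and

$$|x^s-x^*|+|\lambda^{s+1}-\lambda^*|\le\frac Mk\,|\lambda^s-\lambda^*|\qquad(s\ge2).\tag{12}$$

Each $x^s$ is a strict local maximizer of $P(\cdot,k,\lambda^s)$, and the Hessian there has condition number at most $Mk$.

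**Proof.** Work on the event of Lemma 8. The rest is the classical local argument [4, 16] with its constants tracked. Each requirement that $k$ be large has the form $k\ge\rho^{-C}$.

*The first iterate.* Stationarity and convexity give

$$\sum_i\mu_i^1\,(G_i(x^1)-G_i(x^\circ))\le\nabla F(x^1)\cdot(x^1-x^\circ)\le Q^C.$$

Since $\mu_i^1G_i(x^1)\ge-\lambda_i^1/k$, it follows that $\|\mu^1\|_1\le Q^C$. Consequently $G_i(x^1)\le k^{-1/2}$ for all $i$.

Let $I=\{i:G_i(x^1)\ge-k^{-1/2}\}$. Off $I$ we have $\mu_i^1\le Qe^{-\sqrt k}$. Thus $\hat z=(x^1,\mu_I^1)$, with zero multipliers off $I$, is a pair for data within $Q^Ck^{-1/2}$ of $w$. By Lemma 8 it is $\rho$-regular. Lemma 6 gives a $(\rho/2)$-regular pair $z^*$ for $(f,w)$ with $|z^*-\hat z|\le\rho^{-C}k^{-1/2}$.

*Curvature.* Restrict $\nabla_x^2L(\hat z)$ to the subspace orthogonal to the gradients $\nabla g_i(x^1)$, $i\in I$. Since $\nabla^2P(x^1)\preceq0$, the eigenvalues of this restriction are at most $Q^Cke^{-\sqrt k}<\rho$.

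If $v$ is a unit eigenvector with eigenvalue $a$, there is a vector $v_\lambda$ with $\Phi_I'(\hat z)(v,v_\lambda)=(-av,0)$. Hence $|a|\ge\rho$, and so $a\le-\rho$. Regularity also shows that the matrix of active gradients has smallest singular value at least $\rho$. Splitting a vector into tangential and normal parts and completing the square, we obtain $k_0=\rho^{-C}$ such that

$$\nabla_x^2L(z)-k_0\sum_{i\in I}\lambda_i\nabla g_i(x)\nabla g_i(x)^T\preceq-\frac\rho4\,\mathrm{Id}\tag{13}$$

for all $z=(x,\lambda_I)$ within $\rho^C$ of $\hat z$. In particular $x^*$ satisfies the second order sufficient conditions.

*Later iterates.* Put $A=\Phi_I'(z^*)$. Choose a closed ball $Z$ about $z^*$, of radius $r_0=\rho^C$, on which (13) holds and

$$\|\mathrm{Id}-A^{-1}\Phi_I'\|\le\tfrac14,\qquad\lambda_i\ge\rho/4\ \ (i\in I),\qquad G_i\le-\rho/4\ \ (i\notin I).$$

Suppose $|\lambda^s-\lambda^*|\le r_0$, as is true for $s=2$. A point $z=(x,\mu_I)\in Z$ consists of a stationary point of $P(\cdot,k,\lambda^s)$ and its updated multipliers exactly when $\Phi_I(z)-\Phi_I(z^*)=\mathcal E(z)$, where

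$$\mathcal E(z)=\Big(-\sum_{i\notin I}\lambda_i^se^{kG_i(x)}\nabla g_i(x),\ \ \big(k^{-1}\log(\mu_i/\lambda_i^s)\big)_{i\in I}\Big).$$

On $Z$ we have $\|\mathcal E'\|\le\rho^{-C}/k$, and also $|\mathcal E(z^*)|\le\rho^{-C}|\lambda^s-\lambda^*|/k$. Hence

$$z\mapsto z-A^{-1}\big(\Phi_I(z)-\Phi_I(z^*)-\mathcal E(z)\big)$$

maps $Z$ into itself and is a contraction with factor $1/2$. Its fixed point lies within $\rho^{-C}|\lambda^s-\lambda^*|/k$ of $z^*$.

Let $r_1=\rho^C$ be much smaller than $r_0$. At a stationary point $x$ with $|x-x^*|\le r_1$,

$$\Big|\sum_{i\in I}(\mu_i-\lambda_i^*)\nabla g_i(x)\Big|\le Q^C(r_1+e^{-k\rho/4}).$$

The bound on the singular values then places $(x,\mu_I)$ in $Z$. So the fixed point gives the only stationary point within $r_1$ of $x^*$. Both this point and $x^{s-1}$ lie within $r_1/4$ of $x^*$, so it is the nearest stationary point $x^s$.

Off $I$ we have $\lambda_i^{s+1}\le e^{-k\rho/4}\lambda_i^s$. This proves (12) and continues the induction.

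The constraints off $I$ are convex, so they contribute negative semidefinite terms to $\nabla^2P$. By (13), the eigenvalues of $-\nabla^2P(x^s,k,\lambda^s)$ therefore lie between $\rho/4$ and $Q^Ck$. $\square$

## VI. Examples.

Three problems show how far the bounds can be improved. In Problems 1 and 2 the numbers $m,k,\sigma,p$ are fixed, $Q$ is large, $\tau=1/Q$, and $g_i(x)=x_i$. Assumptions A1–A3 then hold with $x^\circ=0$, and $x^*=u$.

**Problem 1** (the rate is sharp). Let $p\le1/4$ and $\delta=4p\sigma/m$. Take $n=m$, $\lambda^1=(1,\dots,1)$ and $f(x)=\sum_i\phi(x_i)$. Here $\log\phi'$ equals $\frac12\log Q$ up to $\sigma$, decreases linearly to $0$ on $[\sigma,\sigma+\delta]$, and is $0$ thereafter.

With probability at least $1-e^{-4p}\ge2p$, some $u_i$ lies in $(\sigma,\sigma+\delta)$. For this $i$ put $\psi=\log(\phi'+c_i)$ and $e_s=\log(\lambda_i^s/\lambda_i^*)$. The iteration reads

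$$e_{s+1}=\psi(x_i^s)-\psi(u_i)=e_s+k(x_i^s-u_i).$$

Almost surely $e_s$ never vanishes. Moreover $|e_s|$ decreases, $x_i^s\to u_i$, and

$$\frac{e_{s+1}}{e_s}\to\Big(1+\frac{k}{|\psi'(u_i)|}\Big)^{-1}\ge\Big(1+\frac{16pk\sigma}{m\log Q}\Big)^{-1}.$$

As $\varepsilon\to0$, accuracy $\varepsilon$ therefore requires at least

$$(1-o(1))\,\frac{m\log Q}{16pk\sigma}\,\log\frac1\varepsilon$$

iterations. All multipliers stay above $1/2$, so a small floor changes nothing.

**Problem 2** (the floor is needed for a polylogarithmic bound). Let $W=\sqrt Q$, $n=m=2$, $\lambda^1=(Q,1)$, and

$$f(x)=Wx_1+2\min(x_2,\,3\sigma,\,Wx_1)-x_2.$$

Then $\lambda_2^*=1+c_2\ge3/4$. Since $F$ decreases in $x_2$ above $\min(3\sigma,Wx_1)$, every iterate has $x_2^s\le\min(3\sigma,Wx_1^s)$.

Stationarity gives $\mu_1^1\le4W$, so $x_1^1\le2\sigma+k^{-1}\log(4/W)\le-1$. Hence $x_2^1\le-W$, and the basic method has $\lambda_2^2\le e^{-kW}$. Each later iteration multiplies $\lambda_2$ by at most $e^{2k\sigma}$. For every perturbation,

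$$|\lambda^s-\lambda^*|\ge\tfrac12\qquad\text{for }2\le s\le\frac{\sqrt Q}{4\sigma}.$$

**Problem 3** (the exponent of $M$ must grow linearly with $d$). Let $W\ge\max(d,1/p)$ be a large integer, and take $n=d$, $\sigma=\tau=1$ and $\lambda^1=(1,1)$. Put

$$f=W\sum_j\cos2\pi x_j,\qquad g_1=3\sum_jW^{-j}x_j,\qquad g_2=\sum_j\max(0,|x_j|-W)^4.$$

Assumptions A1, A2 and A4 hold with $Q=W^C$.

For each $a\in\{0,\dots,W-1\}^d$ we have $\nabla^2F\preceq-W\,\mathrm{Id}$ on the cube $\|x-a\|_\infty\le1/8$. The maximizer of $F$ on this cube is $a+b$, where $b$ depends only on $c$ and $\|b\|_\infty\le1/W$. The values $g_1(a+b)$ run from below 1 to above 2 in steps of $3W^{-d}$. So one of these maximizers, $\bar x$, satisfies $-3W^{-d}\le G_1(\bar x)<0$.

For $k\ge1$ and $\lambda_1\le1$, the function $P$ is strictly concave on the cube containing $\bar x$. Comparison with $\bar x$ shows that its maximizer $x$ there has $|x-\bar x|^2\le2\lambda_1/W$ and $G_1(x)\le G_1(\bar x)$. Started in this cube, the method therefore stays in it and converges to $\bar x$, with $\lambda^*=0$ and

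$$\frac{\lambda_1^{s+1}}{\lambda_1^s}\to e^{kG_1(\bar x)}\ge\exp(-3kW^{-d}).$$

This limit exceeds $1/2$ when $k\le W^d/6$. Thus (12) forces $M\ge W^d/12=Q^{d/C}/12$.

## VII. Conclusions and Extensions.

For concave programs satisfying A1–A3, a moderate fixed $k$ gives linear convergence of the unaveraged iterates with high probability. Apart from logarithms, the rate depends only on $m$, $p$ and the product $k\sigma$. The long initial phase of the basic method arises when a multiplier falls far below its optimal value, and a floor removes it. For smooth nonconcave objectives over bounded convex regions, the value of $k$ needed to halve the error at each step from every initial local maximizer is $Q^{\Theta(d)}$ in the worst case, for $d\ge1$.

These results count exact unconstrained maximizations and do not bound the work inside them. We do not know whether the extra factor $\log Q$ in Theorem 5 b) is necessary. Nonconvex constraints are not covered, since both the multiplier bound and inequality (9) use convexity of the $g_i$.
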